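\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Wt}{\mathcal W_2}
\newcommand{\Law}{\mathcal L}
\newcommand{\Amp}{\mathcal A}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathsf e}
\DeclareMathOperator{\diag}{diag}

\title{Probability Flow ODEs with Coordinate-Dependent Noise Schedules:\\
Exponential Instability on Log-Concave Data\\ and a Wasserstein Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Zhu showed that on smooth, strongly log-concave data, the probability flow ODE of a diffusion model is stable in 2-Wasserstein distance for general scalar noise schedules. We show that this fails exponentially once different coordinates may follow different schedules. For the rolling (sliding-window) schedule on $d$ coordinates with a large enough window $W$, the worst-case amplification of score errors is $\exp(\Theta(d/W))$, at a condition number that depends on neither $d$ nor $W$. For a fixed window, a uniform score error $e^{-cd}$ can cause a Wasserstein error $c\sqrt d$. The same failure occurs for a constant-coefficient Ornstein--Uhlenbeck forward process, even at condition numbers arbitrarily close to one. On the positive side, we prove a chain rule for the 2-Wasserstein distance. It shows that a causal autoregressive sampler with $n$ blocks amplifies errors by only $\mathcal O(\log n)$, without any Markov or weak-dependence assumption. The lower bound rests on an exact reduction of the ODE to an equation driven by a single curve, which the schedule can force to wind around the origin many times.
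\end{abstract}

\section{Introduction}

A diffusion model \cite{Ho,Song} adds noise to data and learns to remove it. Samples are often drawn with the probability flow ODE of \cite{Song}, which turns one Gaussian seed into one sample. Many models do not add noise to all coordinates at the same rate. Rolling diffusion \cite{Ruhe} and diffusion forcing \cite{Forcing} give each frame of a video its own noise level, blurring diffusion \cite{Blur} does so for each frequency, and autoregressive diffusion \cite{MAR} generates tokens in succession. The corresponding forward process is
\begin{equation}\label{eq:sde}
\dd x_{t,i}=-f_i(t)x_{t,i}\,\dd t+g_i(t)\,\dd B_{t,i},\qquad i=1,\dots,d,\qquad x_0\sim p_0 .
\end{equation}

Gao and Zhu \cite{GZ} asked for Wasserstein guarantees that hold for general $f$ and $g$. They obtained them when $f_i=f$ and $g_i=g$ for all $i$ and $p_0$ is smooth and strongly log-concave. Their proof uses the fact that the negative score is then a monotone vector field, so that two solutions started from the same seed stay close. Much later work has aimed at weakening the assumption on the data. We keep that assumption and consider the other one:
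\begin{center}
\emph{Does log-concavity still make the probability flow ODE stable\\ when the noise schedule is not a scalar?}
\end{center}
A monotone field multiplied by a positive diagonal matrix need not be monotone, so the proof in \cite{GZ} does not extend. One might still expect the conclusion to hold. For Gaussian data the flow is an isometry in whitened coordinates under every schedule, and the reverse-time SDE is stable under every schedule by Girsanov's theorem and Talagrand's inequality. The answer is nevertheless negative.

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We determine the worst-case error amplification of the rolling schedule, for every noise profile and every large enough window $W$. It is $\exp(\Theta(d/W))$ (Theorem~\ref{thm:main}). Up to the constant in the exponent, this is the bound that Gr\"onwall's inequality gives from the Lipschitz property alone. The score error in the lower bound is uniformly small, and the resulting Wasserstein error has the order $\sqrt d$ of the data.
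\item We show that the failure also occurs for the variance-preserving SDE with constant, coordinate-dependent rates. If the coefficients may be non-diagonal, it occurs for potentials whose Hessian is arbitrarily close to the identity (Corollaries~\ref{cor:ou} and~\ref{cor:near}).
\item We prove a chain rule that bounds the Wasserstein distance to a smooth, strongly log-concave law by the Wasserstein errors of $n$ successive conditional laws, with a factor $\mathcal O(\log n)$ (Theorem~\ref{thm:chain}). Hence causal autoregressive ODE samplers accumulate almost no error (Corollary~\ref{cor:ar}). The rolling schedule interpolates between scalar and token-by-token generation, and its sensitivity to the seed is shared by neither.
\end{itemize}

\subsection{Related Work}

For scalar schedules, Wasserstein bounds for the probability flow ODE have been extended beyond \cite{GZ} in \cite{BB,Kremling,Steph,VD}. These works control the propagation of errors through one-sided bounds on the Jacobian of the score. Pang, Shen and Zhang \cite{PSZ} analyze the discretization error of matrix-valued diffusion models. We know of no earlier result that decides whether the ODE is stable for such schedules. Treating the noise level as a vector, as we do, follows \cite{Forcing,Negrel}.

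Other negative results concern different mechanisms. Li et al.\ \cite{LWCC} show that a small score error does not control the ODE in total variation. Zhou \cite{Zhou} constructs estimates for which the continuous dynamics are accurate but their discretizations are not. Cao et al.\ \cite{Cao} show that Langevin dynamics can fail when the score error is small only on average. In our examples the error is small everywhere and the continuous dynamics fail in Wasserstein distance.

Sequential couplings were used for product measures by Talagrand \cite{Tal}, and for dependent variables under weak-dependence conditions in \cite{Marton,DGW}. The one-step estimate in our chain rule is a form of the displacement convexity argument of \cite{McCann,CE}, and Bregman costs appear in \cite{BL}. We sum the errors by a dyadic decomposition of Rademacher--Menshov type. The lower bound borrows two ideas from dynamical systems: random rotations make circle maps with large derivative expanding \cite{LS}, and expanding dynamics can be steered by tiny perturbations \cite{SOGY}.

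\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|X\|_{L_2}=(\E\|X\|^2)^{1/2}$, $\Law(X)$ for the law of $X$, and $\Wt$ for the 2-Wasserstein distance. The symbol $\odot$ is the coordinatewise product, and $\gamma$ is the standard Gaussian density. Unless stated otherwise, $C$ is an absolute constant and $C_\lambda$ depends only on $\lambda$. Both may change from line to line.

\section{Preliminaries}

The solution of \eqref{eq:sde} has the law of $\alpha(t)\odot x_0+\sigma(t)\odot z$, where $z\sim\mathcal N(0,I_d)$ is independent of $x_0$. We divide coordinate $i$ by $\alpha_i+\sigma_i$ and put $\tau_i=\sigma_i/(\alpha_i+\sigma_i)$. This gives the family
\[
x^\tau=(\mathbf 1-\tau)\odot x_0+\tau\odot z,\qquad \tau\in[0,1]^d,
\]
with densities $p_\tau$. The \emph{velocity} $v(x,\tau)=\E[z-x_0\mid x^\tau=x]$ is related to the score by
\begin{equation}\label{eq:score}
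x_i+(1-\tau_i)v_i(x,\tau)=\E[z_i\mid x^\tau=x]=-\tau_i\,\partial_i\log p_\tau(x).
\end{equation}

A \emph{schedule} is an absolutely continuous, coordinatewise nondecreasing path $\tau:[0,T]\to[0,1]^d$ from $\mathbf 0$ to $\mathbf 1$. The probability flow ODE is $\dot{\bar u}_t=\dot\tau\odot v(\bar u_t,\tau)$. To recover its usual form, put $D_i=\tau_i^2/(1-\tau_i)^2$ and $\tilde u_i=\bar u_i/(1-\tau_i)$. While all $\tau_i<1$, \eqref{eq:score} turns the ODE into
\begin{equation}\label{eq:ve}
\frac{\dd\tilde u_i}{\dd t}=-\frac12\dot D_i\,\partial_i\log\tilde p_t(\tilde u),\qquad \tilde p_t=p_0*\mathcal N(0,\diag D(t)).
\end{equation}
The ODE depends only on the curve traced by $\tau$, so we also allow $T=\infty$.

Given an estimate $\hat v$ of $v$, the sampler solves
\begin{equation}\label{eq:sampler}
\dot u_t=\dot\tau(t)\odot\hat v(u_t,\tau(t)),\qquad u_T\sim\mathcal N(0,I_d),
\end{equation}
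from $t=T$ down to $t=0$, and outputs $u_0$. We call $u_T$ the seed. This formulation has no initialization or discretization error.

A schedule is \emph{scalar} if all $\tau_i$ coincide. An ordered family of disjoint blocks of coordinates is \emph{sequential} if the sampler finishes each block before it starts the next. That is, whenever $\tau_i<1$ for some $i$ in a block, $\tau$ vanishes on all earlier blocks.

A \emph{profile} is a Lipschitz function $h:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. The \emph{rolling schedule} with integer window $W\ge1$ is
\begin{equation}\label{eq:rolling}
\tau_i(t)=h\Big(t-\frac{d-i}{W}\Big),\qquad T=1+\frac{d-1}{W}.
\end{equation}
At most $W$ coordinates are being denoised at any time. The case $W=1$ is token-by-token generation, and the limit $W\to\infty$ at fixed $d$ is scalar.

\section{Main Results}

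\subsection{Assumptions}

\begin{assumption}\label{as:data}
The potential $V=-\log p_0$ is $C^2$, and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ for some $\kappa\ge1$.
\end{assumption}

\begin{assumption}\label{as:est}
The estimate $\hat v$ is continuous, and it is Lipschitz in $x$ uniformly in $\tau$.
\end{assumption}

Assumption~\ref{as:est} only makes \eqref{eq:sampler} well posed, and we impose no bound on the Lipschitz constant. As in \cite{GZ}, the error is measured along the sampler's own trajectory. Our lower bounds control the larger, uniform error as well:
\[
M^2=\sum_{i=1}^d\int_0^T\dot\tau_i\,\E\big|(\hat v_i-v_i)(u_t,\tau(t))\big|^2\dd t
\ \le\ M_\infty^2=\sum_{i=1}^d\sup_{x,\tau}|\hat v_i-v_i|^2 .
\]
The \emph{amplification factor} $\Amp(\tau,\kappa)$ is the supremum of $\Wt(\Law(u_0),p_0)/M$ over all $p_0$ and $\hat v$ that satisfy the two assumptions and have $M>0$.

\subsection{Main Result}

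We begin with two baseline bounds. The first is the contraction estimate of \cite{GZ} in our normalization, and the second is Gr\"onwall's inequality.

\begin{proposition}\label{prop:base}
For a scalar schedule, $\Amp(\tau,\kappa)\le\sqrt{1+\kappa}$. For every schedule,
\[
\Amp(\tau,\kappa)\le\sqrt{\mathcal T}\,e^{(1+\kappa)^2\mathcal T},\qquad\text{where }\ \mathcal T=\int_0^T\max_i\dot\tau_i\,\dd t\in[1,d].
\]
\end{proposition}

For the rolling schedule, $\mathcal T=\mathcal O(1+d/W)$. Our main result shows that the exponential is really there.

\begin{theorem}\label{thm:main}
For every profile $h$ there are constants $\kappa_0,W_0,c>0$ with the following property. Let $W\ge W_0$ and $d\ge200W$, and let $\tau$ be the rolling schedule \eqref{eq:rolling}. Then there are $p_0$ satisfying Assumption~\ref{as:data} with $\kappa=\kappa_0$ and $\hat v$ satisfying Assumption~\ref{as:est} such that
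\[
M_\infty\le\sqrt W\,e^{-d/(5W)}\qquad\text{and}\qquad\Wt(\Law(u_0),p_0)\ge c\sqrt d .
\]
Consequently, for every $\kappa\ge\kappa_0$ there is a constant $C_{h,\kappa}$ such that
\[
c\,e^{d/(5W)}\le\Amp(\tau,\kappa)\le e^{C_{h,\kappa}\,d/W}.
\]
\end{theorem}

\begin{remark}[Other losses and solvers]\label{rem:loss}
In our construction $\hat v_i=v_i$ unless $\tau_i\in[\frac13,\frac23]$. By \eqref{eq:score}, the corresponding score error is at most $2M_\infty$ everywhere. It is therefore small in the usual score-matching loss too. The lower bound is proved with a bounded Lipschitz test function. So it also holds, with a smaller $c$, for any convergent ODE solver at all sufficiently small stepsizes.
\end{remark}

\begin{remark}[Comparison with the SDE]
The reverse-time SDE driven by the same estimate is accurate. The drift of coordinate $i$ is altered only while $D_i\in[\frac14,4]$, so Girsanov's theorem bounds the Kullback--Leibler divergence of its output from $p_0$ by $CM_\infty^2$. Talagrand's inequality $\Wt^2(q,p_0)\le2\kappa_0\,\mathrm{KL}(q\|p_0)$, see \cite{BL}, then bounds its Wasserstein error by $C\sqrt{\kappa_0}\,M_\infty$.
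\end{remark}

\begin{remark}[Scope]\label{rem:scope}
Theorem~\ref{thm:main} is a worst-case statement. The constants $\kappa_0$ and $W_0$ are very large, and we do not estimate them. The estimate $\hat v$ has a large Lipschitz constant. As in \cite{GZ}, it is a function of the whole state, including the coordinates that are still pure noise. The theorem does not cover networks from which these coordinates are hidden.
\end{remark}

Our second theorem is a positive result. Split $x=(x^1,\dots,x^n)$ into blocks of arbitrary dimensions. For a law $q$, let $q^j(\cdot\mid x^{<j})$ be the conditional law of block $j$ given the earlier blocks.

\begin{theorem}[Wasserstein chain rule]\label{thm:chain}
Let $p=p_0$ satisfy Assumption~\ref{as:data}. For every law $q$ with a finite second moment,
\[
\Wt(q,p)\le2\kappa^2\big(1+\lceil\log_2n\rceil\big)\,\delta,\qquad\text{where }\ 
\delta^2=\sum_{j=1}^n\E_{Y\sim q}\,\Wt^2\big(q^j(\cdot\mid Y^{<j}),\,p^j(\cdot\mid Y^{<j})\big).
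\]
\end{theorem}

For product measures $p$ and $q$ one has $\Wt(q,p)=\delta$. So under Assumption~\ref{as:data}, dependence of unlimited range costs at most a logarithm of the length.

\subsection{Examples}\label{sec:examples}

\textbf{Example 1.} Take $f_i\equiv b_i/2$ and $g_i\equiv\sqrt{b_i}$ in \eqref{eq:sde}, with $T=\infty$. When all the rates $b_i$ are equal, this is Example~3 of \cite{GZ}.

\begin{corollary}\label{cor:ou}
There are absolute constants $\kappa_0,c>0$ such that for all large $d$ there are rates $b_1,\dots,b_d>0$, data satisfying Assumption~\ref{as:data} with $\kappa=\kappa_0$, and an estimate satisfying Assumption~\ref{as:est}, with $M_\infty\le e^{-cd}$ and $\Wt(\Law(u_0),p_0)\ge c\sqrt d$.
\end{corollary}

\noindent\textbf{Example 2.} Consider $\dd x_t=-Fx_t\,\dd t+G\,\dd B_t$ with constant matrices $F$ and $G$. Its probability flow ODE is $\dot x=-Fx-\frac12GG^\top\nabla\log p_t(x)$, which we start from the stationary law at $T=\infty$.

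\begin{corollary}\label{cor:near}
For every $\kappa>1$ there is $c>0$ such that for all large $d$ there are $F$, $G$, data satisfying Assumption~\ref{as:data} with this $\kappa$, and a score estimate with uniform error at most $e^{-cd}$, for which the output of the ODE is at 2-Wasserstein distance at least $c\sqrt d$ from $p_0$.
\end{corollary}

\noindent\textbf{Example 3.} Call a schedule \emph{autoregressive} if the coordinates form $n$ sequential blocks and the schedule is scalar within each block. Call $\hat v$ \emph{causal} if its $j$th block depends on $x$ only through $x^{\le j}$.

\begin{corollary}\label{cor:ar}
Let Assumptions~\ref{as:data} and~\ref{as:est} hold, and let the schedule be autoregressive.
\begin{enumerate}
\item[(a)] If $\hat v$ is causal, then $\Wt(\Law(u_0),p_0)\le2\kappa^2\sqrt{1+\kappa}\,(1+\lceil\log_2n\rceil)\,M$.
\item[(b)] Suppose the blocks are one-dimensional. Run the exact ODE, but shift one token by at most $\epsilon$ just after it has been generated. The shift may depend on the whole seed. Then the output moves by at most $2\kappa\epsilon$ in $L_2$.
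\end{enumerate}
\end{corollary}

The perturbation in part (b) is of exactly the kind that we use against the rolling schedule. Theorem~\ref{thm:chain} also applies to discretized samplers, since any Wasserstein guarantee for the individual blocks bounds $\delta$. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Worst-case ratio $\Wt/M$ for a fixed, large enough $\kappa$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Schedule & Estimate & Amplification & Source\\
\hline\hline
Scalar & any & $\mathcal O(1)$ & \cite{GZ}\\
Autoregressive, $n$ blocks & causal & $\mathcal O(\log n)$ & Corollary~\ref{cor:ar}\\
Rolling, $W_0\le W\le d/200$ & any & $\exp(\Theta(d/W))$ & Theorem~\ref{thm:main}\\
Worst constant rates $b_i$ & any & $\exp(\Theta(d))$ & Corollary~\ref{cor:ou}\\
\hline
\end{tabular}
\end{table}

\section{Outline of the Proof of Theorem~\ref{thm:main}}

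The proof has three steps. We build a block whose output responds strongly to a small change in its law. We then chain such blocks so that their gains multiply. Finally we use the resulting expansion to steer the whole chain from its first coordinate.

The first step needs coordinates whose noise levels, in suitable units, rise one after another to finite values.

\begin{definition}
Coordinates labelled $0,1,\dots,m$ form an \emph{$(m,\eta)$-staircase} with scales $\bar D_0,\dots,\bar D_m>0$ if the functions $N_j=D_j/\bar D_j$ have the following properties. There are times $t_1\le\dots\le t_m<t_\infty\le T$ such that all $N_j$ are finite before $t_\infty$, $\tau_0(t_\infty)=1$, and
\begin{enumerate}
\item[(S1)] $N_0(t_m)\le\eta$, and for $1\le j\le m$ we have $N_j(t_j)\ge1-\eta$, $N_j(t_m)=1$, and $N_k(t_j)\le\eta$ for all $k>j$;
\item[(S2)] $\displaystyle\sum_{j=1}^m\int_{t_m}^{t_\infty}\frac{\dot N_j}{N_j\sqrt{1+N_0}}\,\dd t\le1$.
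\end{enumerate}
\end{definition}

Fix orthonormal vectors $\ee_1,\ee_2\in\R^{m+1}$ and let $\psi(q)=\cos q-e^{-1/2}$. For $|\theta|\le\frac14$,
\[
\pi_\theta(w)=\gamma(w)\big(1+\theta\,\psi(\ee_1\cdot w)\big)
\]
is a smooth, strongly log-concave probability density. Given an invertible matrix $A$, put $Q=A\diag(\bar D)^{-1/2}$. On a staircase we place the data $y=Q^{-1}w$ with $w\sim\pi_\theta$.

\begin{proposition}[One block]\label{prop:block}
For every integer $R\ge1$ there are $m$, $\eta$ and an invertible $A$ such that the following holds on every $(m,\eta)$-staircase. The exact ODE outputs $Q^{-1}\Phi(\theta,w^0)$, where $w^0$ is an orthogonal transformation of the seed that does not depend on $\theta$. The map $\Phi$ satisfies
\begin{gather}
\|\partial_\theta^k\Phi(\theta,w^0)\|\le CR^k\qquad\text{for }k=1,2,3\text{ and }|\theta|\le\tfrac1{4R},\label{eq:der}\\
\E\,\Big|\,|\ee_2\cdot\partial_\theta\Phi(0,w^0)|-2\pi R\,|J_1(\rho)\cos\vartheta|\,\Big|\le3.\label{eq:gain}
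\end{gather}
Here $J_1$ is the Bessel function, and $(\rho,\vartheta)$ are the polar coordinates of $(\ee_1\cdot w^0,\ee_2\cdot w^0)$.
\end{proposition}

Thus the law $\pi_\theta$ changes at rate $\mathcal O(1)$ in $\theta$, while the sample produced from a fixed seed moves at rate $R$.

For the second step, fix a small $\lambda\in(0,\frac14]$ and a large $R$, and put $\omega=R^{3/4}$ and $\Gamma=R^{1/4}$. Consider sequential blocks $r_0,r_1,y_1,\dots,r_n,y_n$. Each $r_b$ is one coordinate, and each $y_b$ is an $(m,\eta)$-staircase, all with the same scales. Write $w_b=Qy_b$. The \emph{chain} is the law defined by $r_0\sim\mathcal N(0,1)$, $s_0=\lambda r_0$ and, given the earlier blocks,
\begin{equation}\label{eq:chain}
r_b\sim\mathcal N(s_{b-1},1),\qquad w_b\sim\pi_{\theta_b},\qquad\theta_b=\lambda\omega^{-2}\sin(\omega r_b),\qquad s_b=\lambda(r_b+\ee_2\cdot w_b).
\end{equation}
In the variables $(r,w)$, its potential is a constant plus
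\[
\tilde V=\frac{r_0^2}2+\sum_{b=1}^n\Big[\frac{(r_b-s_{b-1})^2+\|w_b\|^2}2-\log\big(1+\lambda\omega^{-2}\sin(\omega r_b)\,\psi(\ee_1\cdot w_b)\big)\Big].
\]
The linear map $(r,w)\mapsto(s_b)_b$ has norm at most $\sqrt2\lambda$. The logarithms involve disjoint sets of variables, and each has a Hessian of norm at most $C\lambda$. Hence
\begin{equation}\label{eq:hess}
\|\nabla^2\tilde V-I\|\le C\lambda\qquad\text{for all $n$ and $R$.}
\end{equation}

\begin{proposition}[Expansion]\label{prop:expand}
Whatever value is generated for $r_0$, the exact ODE on the remaining blocks gives $\omega s_b=F_b(\omega s_{b-1})$. The random maps $F_b:\R\to\R$ are independent, and $F_b$ depends only on the seeds of $r_b$ and $y_b$. There is $C_1$, depending only on $\lambda$, such that for $R$ large in terms of $\lambda$,
\[
\sup_x|F_b''(x)|\le C_1\Gamma,\qquad\sup_x\E|F_b'(x)|^{-1/4}\le C_1\Gamma^{-1/4}.
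\]
\end{proposition}

For the third step, consider the statistic $\Theta=\frac1n\sum_{b=1}^n\cos(\omega s_b)$.

\begin{proposition}[Steering]\label{prop:steer}
Let $R$ be large in terms of $\lambda$, and let $n\ge50$. Under the chain, $\E\Theta\le\frac16$. There is an estimate $\hat v$ satisfying Assumption~\ref{as:est} for which $\E\Theta(u_0)\ge\frac23$. It differs from $v$ only in the component $r_0$, only while the noise level of $r_0$ lies in $[\frac13,\frac23]$, and by at most $16e^{-n}$.
\end{proposition}

As a function of $(r,y)$, the statistic $\Theta$ has Lipschitz constant at most $L_\Theta/\sqrt n$, where $L_\Theta=\omega\max(1,\|Q\|)$. So the Wasserstein error is of order at least $\sqrt n$. It remains to fit about $W$ independent chains of length about $d/W$ into the rolling schedule. This is done in Appendix~\ref{app:main}.

\section{Conclusion}

The stability of the probability flow ODE on log-concave data depends on the schedule being scalar. For rolling schedules, and for constant but unequal rates, score errors can be amplified exponentially on well-conditioned data. Stability is recovered by using the SDE, or by combining a block-autoregressive schedule with a causal network.

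Three questions remain open. The first is whether rolling samplers are stable when the network sees only the current window and the past. The second is how small $W_0$ and $\kappa_0$ can be. The third is whether the logarithm in Theorem~\ref{thm:chain} is needed.

\appendix

\section{Key Quantities}

The parameters of the lower bound are fixed in the order shown. None of them depends on the length $n$ of the chain.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Quantity & Role & Depends on\\
\hline\hline
$\lambda$ & coupling strength in \eqref{eq:chain} & the desired bound in \eqref{eq:hess}\\
$R$ & number of turns of the driving curve & $\lambda$\\
$\omega,\ \Gamma$ & frequency, and gain per block & $R$\\
$m,\ \eta,\ A$ & size, tolerance and geometry of a block & $R$\\
$\bar D,\ Q$ & scales of a block & the above and the schedule\\
\hline
\end{tabular}
\end{center}

\section{Proofs of the Main Results}

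\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\lambda$ so that the right side of \eqref{eq:hess} is at most $\frac12$. Then fix $R,m,\eta,A$ as in Propositions~\ref{prop:block}--\ref{prop:steer}.

\emph{The rolling schedule contains staircases.} Let $\mathsf D=h^2/(1-h)^2$. This function is continuous on $(-\infty,1)$, zero on $(-\infty,0]$ and positive on $(0,1)$. Choose $\frac12=\nu_1>\nu_2>\dots>\nu_m>\nu_0>0$ in turn, each small enough that
\begin{equation}\label{eq:offsets}
\mathsf D(\nu_j-\nu_{j+1})>(1-\eta)\mathsf D(\nu_j)\quad(1\le j<m),\qquad\sum_{j=1}^m\log\frac{\mathsf D(\nu_j+\nu_0)}{\mathsf D(\nu_j)}<1 .
\end{equation}
For $W\ge W_0$ we may round the $\nu_j$ to multiples of $1/W$ and keep all the strict inequalities.

Call $(d-i)/W$ the onset of coordinate $i$. Given a multiple $t_*$ of $1/W$, label by $0$ the coordinate with onset $t_*+\nu_0-1$, and by $j\ge1$ the coordinate with onset $t_*-\nu_j$. Put
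\[
\bar D_0=\mathsf D(1-\nu_0)/\eta,\quad\bar D_j=\mathsf D(\nu_j),\quad t_j=t_*-\nu_{j+1}\ (j<m),\quad t_m=t_*,\quad t_\infty=t_*+\nu_0 .
\]
The two parts of \eqref{eq:offsets} give (S1) and (S2). These coordinates move only during $[t_*-1,t_*+1]$. After increasing $W_0$, the scales stay in a compact subset of $(0,\infty)$ and the onsets are at least $c_0$ apart, uniformly in $W\ge W_0$, for some $c_0\in(0,1)$ with $c_0W_0\ge2$.

\emph{Placing the chains.} Let $n=\lfloor d/(4W)\rfloor\ge50$. Give $r_0$ the onset $3n$. For $b=1,\dots,n$, give $r_b$ the onset $3(n-b)+2$, and let $y_b$ be the staircase with $t_*=3(n-b)+1$. These blocks are sequential. Shifting all onsets by $l/W$, for $0\le l<k:=\lfloor c_0W\rfloor$, gives $k$ disjoint copies of this pattern among the $d$ coordinates.

Let $p_0$ consist of independent chains on these copies and independent standard Gaussians on the other coordinates. Since $\|Q\|$ and $\|Q^{-1}\|$ are bounded in terms of $h$, \eqref{eq:hess} gives Assumption~\ref{as:data} with $\kappa_0=\kappa_0(h)$.

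\emph{Conclusion.} By independence, the ODE decouples over the copies. Use the estimate of Proposition~\ref{prop:steer} in each of them. Since $d\ge200W$,
\[
M_\infty\le16\sqrt k\,e^{-n}\le\sqrt W\,e^{-d/(5W)}.
\]
The average of the $k$ statistics $\Theta$ is $L_\Theta/\sqrt{kn}$-Lipschitz, and its expectations under $\Law(u_0)$ and $p_0$ differ by at least $\frac12$. Therefore $\Wt(\Law(u_0),p_0)\ge\sqrt{kn}/(2L_\Theta)\ge c\sqrt d$. This also gives the lower bound on $\Amp$. The upper bound follows from Proposition~\ref{prop:base}, because $\mathcal T\le\mathrm{Lip}(h)(1+d/W)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:block}}

In this proof $x^\tau=(\mathbf 1-\tau)\odot y+\tau\odot z$ refers to the staircase only. We will choose $A$ so that its column with label $0$ is $\ee_1$.

\medskip\noindent\textbf{Step 1: the ODE is driven by one curve.}
Write $\E^0$ for the expectation when $\theta=0$. In that case $(y,z)$ is Gaussian and the velocity is a linear map $L(\tau)x$. Let $U_t$ solve $\dot U=\diag(\dot\tau)L(\tau)U$ with $U_0=Q^{-1}$. Then $U_t$ is invertible. Since the ODE transports the laws of $x^{\tau(t)}$ (Lemma~\ref{lem:lip}), $U_t^{-1}x^{\tau(t)}$ is standard Gaussian under $\E^0$. In particular, $U_T$ is orthogonal. Define
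\[
q=\ee_1\cdot Qy,\qquad c_t=U_t^{-1}\E^0[q\,x^{\tau(t)}],\qquad k_t=\E^0\big[q\,(z-y-L(\tau)x^{\tau})\big].
\]
Differentiation gives $\dot c=U^{-1}\diag(\dot\tau)k$. Under $\E^0$ and given $x^\tau=U_tw$, the variable $q$ has law $\mathcal N(c\cdot w,1-\|c\|^2)$, and its covariance with $z-y$ is $k$. In particular $\|c\|\le1$.

For general $\theta$, the law of $(y,z)$ has density $1+\theta\psi(q)$ with respect to the Gaussian one. Gaussian integration by parts, conditionally on $x^\tau=x=U_tw$, gives $v(x,\tau)=L(\tau)x+H(\theta,c,w)\,k$, where
\[
H(\theta,c,w)=\frac{\theta\,\E^0[\psi'(q)\mid x]}{1+\theta\,\E^0[\psi(q)\mid x]}
=\frac{-\theta\,e^{(\|c\|^2-1)/2}\sin(c\cdot w)}{1+\theta\big(e^{(\|c\|^2-1)/2}\cos(c\cdot w)-e^{-1/2}\big)} .
\]
Therefore $w_t=U_t^{-1}\bar u_t$ solves
\begin{equation}\label{eq:driven}
\dd w=H(\theta,c,w)\,\dd c .
\end{equation}
It starts from $w^0=U_T^{-1}\bar u_T$ and ends at $\Phi(\theta,w^0):=Q\bar u_0$. Neither $w^0$ nor the curve $c$ depends on $\theta$. As $H(0,\cdot,\cdot)=0$, reversing the direction of integration gives
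\begin{equation}\label{eq:line}
\ee_2\cdot\partial_\theta\Phi(0,w^0)=\int_0^Te^{(\|c_t\|^2-1)/2}\sin(c_t\cdot w^0)\;\ee_2\cdot\dd c_t .
\end{equation}

\medskip\noindent\textbf{Step 2: an equation for the curve.}
Let $P=U^{-1}\diag(\mathbf 1-\tau)$, and let $a_0(t),\dots,a_m(t)$ be the columns of $P\diag(\bar D)^{1/2}$. At $t=0$ they are the columns of $A$. Since $Q^{-1}\ee_1$ is $\bar D_0^{1/2}$ times the coordinate vector with label $0$, we have $c=PQ^{-1}\ee_1=a_0$. In particular, $c_t=0$ for $t\ge t_\infty$.

Before $t_\infty$ and for $\theta=0$, the density $\tilde p_t$ is Gaussian with precision matrix $P^\top P$. So \eqref{eq:ve} gives $\frac{\dd}{\dd t}P^{-1}=\frac12\diag(\dot D)P^\top$, that is,
\begin{equation}\label{eq:columns}
\dot a_i=-\frac12\sum_{j=0}^m\dot N_j\,(a_j\cdot a_i)\,a_j .
\end{equation}
It follows that $\frac{\dd}{\dd t}\|a_i\|^2\le-\dot N_i\|a_i\|^4$. Hence each $\|a_i\|$ is nonincreasing, $\|a_j\|^2\le1/N_j$, and $\|c\|^2\le1/(1+N_0)$. Using these bounds in \eqref{eq:columns} with $i=0$, we get
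\[
\|\dot c\|\le\frac12\dot N_0\|c\|^3+\frac12\sum_{j\ge1}\dot N_j\|a_j\|^2\|c\|\le-\frac{\dd}{\dd t}\|c\|+\frac12\sum_{j\ge1}\frac{\dot N_j}{N_j\sqrt{1+N_0}}
\]
on $(t_m,t_\infty)$. By (S2), the part of $c$ after $t_m$ has length at most $\frac32$.

\medskip\noindent\textbf{Step 3: making the curve wind.}
First consider \eqref{eq:columns} for the ideal staircase. In it $N_0=0$, and in stage $j=1,\dots,m$ only $N_j$ moves, from $0$ to $1$. Suppose that $a_j=\sqrt3\,\mathsf n_j$ at the start of stage $j$, where $\mathsf n_j$ is a unit vector. Then $a_j$ keeps its direction during the stage, with $\|a_j\|^{-2}=\frac13+N_j$. So the stage moves every column along a segment to its image under $S_j=I-\frac12\mathsf n_j\mathsf n_j^\top$. The matrices $S_j$ are invertible. Any prescribed directions $\mathsf n_j$ are therefore realized by the initial values
\[
a_0(0)=\ee_1,\qquad a_j(0)=\sqrt3\,(S_{j-1}\cdots S_1)^{-1}\mathsf n_j .
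\]

Identify the plane spanned by $\ee_1,\ee_2$ with $\mathbb C$, and let $c^{(j)}$ be the value of $c$ after stage $j$. Put $\phi=4\pi R/m$ and choose $\mathsf n_j=(\sin\phi+\mathrm i\cos\phi)\,c^{(j-1)}/|c^{(j-1)}|$. Then
\[
c^{(j)}=\Big(1-\tfrac12\sin\phi\,(\sin\phi+\mathrm i\cos\phi)\Big)c^{(j-1)}=\Big(1-\tfrac{\mathrm i\phi}2+\mathcal O(\phi^2)\Big)c^{(j-1)} .
\]
Traverse each edge of this polygon in time $\phi/2$. As $m\to\infty$, it converges uniformly, together with its derivative, to $s\mapsto e^{-\mathrm is}$ on $[0,2\pi R]$. Along this limit, the integral in \eqref{eq:line} has absolute value
\[
R\,\Big|\int_0^{2\pi}\sin\big(\rho\cos(s-\vartheta)\big)\cos s\,\dd s\Big|=2\pi R\,|J_1(\rho)\cos\vartheta| .
\]
The length of a curve and the integral in \eqref{eq:line} do not depend on the parametrization. The length is continuous under $W^{1,1}$ convergence of curves. So is the integral, as an element of $L^1$, because $\E|\sin(c\cdot w^0)-\sin(c'\cdot w^0)|\le\|c-c'\|$. Fix $m$ so large that both are within $\frac12$ of their limits.

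Now take an $(m,\eta)$-staircase and parametrize $[0,t_m]$ by $s=\sum_{j\ge0}N_j$. Extend all functions as constants up to $s=m+1$. The derivatives $\dd N_j/\dd s$ lie in $[0,1]$. By (S1), $s(t_j)=j+\mathcal O(m\eta)$, and $N_j$ gains at least $1-2\eta$ between $t_{j-1}$ and $t_j$, where $t_0=0$. Hence $\dd N_j/\dd s$ is within $\mathcal O(m\eta)$ in $L^1$ of the indicator of $[j-1,j]$ for $j\ge1$, and of zero for $j=0$.

Solutions of \eqref{eq:columns} stay bounded, since the $\|a_i\|$ are nonincreasing. By Gr\"onwall's inequality, they depend continuously in $W^{1,1}$ on the initial values and on the coefficients $\dd N_j/\dd s\in L^1$. So we can perturb $a_1(0),\dots,a_m(0)$ slightly in $\R^{m+1}$ to make $A$ invertible, and choose $\eta$ small, while changing the length and the integral by at most another $\frac12$.

The part of the curve after $t_m$ adds at most $\frac32$ to each. This proves \eqref{eq:gain}. It also shows that $c$ has length at most $2\pi R+\frac52\le9R$.

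\medskip\noindent\textbf{Step 4: derivative bounds.}
Parametrize $c$ by $[0,1]$ with speed at most $9R$, and put $\theta'=R\theta$. Then \eqref{eq:driven} reads $\dot w=RH(\theta'/R,c,w)\,\dot c/R$. For $|\theta'|\le\frac14$, the denominator of $H$ is at least $\frac12$, and $H$ depends on $w$ only through $c\cdot w$. So the right side has derivatives in $(\theta',w)$ up to order three whose operator norms are bounded by an absolute constant. The variational equations and Gr\"onwall's inequality bound the first three $\theta'$-derivatives of the solution by an absolute constant. This is \eqref{eq:der}. \qed

\subsubsection{Proof of Proposition~\ref{prop:expand}}

While a block moves, the earlier blocks are observed without noise and the later ones are independent noise. The ODE on that block is thus the ODE for its conditional law given the earlier blocks. For $r_b$, the flow is the increasing map from $\mathcal N(0,1)$ to $\mathcal N(s_{b-1},1)$. So $r_b=s_{b-1}+\zeta_b$, where $\zeta_b$ is its seed. For $y_b$, we have $w_b=\Phi(\theta_b,w_b^0)$. By \eqref{eq:chain},
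\[
F_b(x)=G(x+\omega\zeta_b),\qquad G(x)=\lambda x+\Psi(\sin x),\qquad\Psi(s)=\lambda\omega\;\ee_2\cdot\Phi(\lambda\omega^{-2}s,w_b^0).
\]
By \eqref{eq:der}, $|\Psi^{(k)}|\le CR^{3/4-k/2}$ on $[-1,1]$ for $k=1,2,3$. With $\xi=\Psi'(0)$, we obtain
\[
G'(x)=\lambda+\xi\cos x+\varepsilon(x),\qquad|\xi|\le C\Gamma,\qquad\|\varepsilon\|_{C^2}\le C/\Gamma,
\]
where $\varepsilon$ is $2\pi$-periodic. This proves the bound on $F_b''$.

Take $R$ so large that $\|\varepsilon\|_{C^2}\le\lambda/100$, and let $K=G'/(\lambda+|\xi|)$. If $|\xi|\le\lambda/2$, then $|K|\ge\frac14$ everywhere. Otherwise $|\xi|/(\lambda+|\xi|)>\frac13$. In that case, divide the circle into four arcs, on each of which either $|\sin x|\ge2^{-1/2}$ throughout or $|\cos x|\ge2^{-1/2}$ throughout. On arcs of the first kind $|K'|\ge\frac15$, and on arcs of the second kind $|K''|\ge\frac15$. In all cases, $\{|K|\le s\}$ has measure at most $C\sqrt s$ for $s\le1$. Hence $\int_0^{2\pi}|K|^{-1/4}\le C$.

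The variable $x+\omega\zeta_b$ modulo $2\pi$ has density at most $1$ and is independent of $w_b^0$. Therefore
\[
\E|F_b'(x)|^{-1/4}\le C\,\E(\lambda+|\xi|)^{-1/4}.
\]
By \eqref{eq:gain}, $|\xi|$ is within $3/\omega$ in $L^1$ of $2\pi\lambda^2\Gamma\,|J_1(\rho)\cos\vartheta|$. The function $s\mapsto(\lambda+s)^{-1/4}$ is $C_\lambda$-Lipschitz on $[0,\infty)$, so
\[
\E(\lambda+|\xi|)^{-1/4}\le C_\lambda\Gamma^{-1/4}\,\E|J_1(\rho)\cos\vartheta|^{-1/4}+C_\lambda/\omega\le C_\lambda\Gamma^{-1/4}.
\]
The expectation in the middle is finite. Indeed, $\vartheta$ is uniform and independent of $\rho$, which has density $\rho e^{-\rho^2/2}$. The zeros of $J_1$ are simple, $J_1''$ is bounded, and $J_1(\rho)^2+J_1'(\rho)^2\sim2/(\pi\rho)$ as $\rho\to\infty$. \qed

\subsubsection{Proof of Proposition~\ref{prop:steer}}

Take $R$ so large that $\lambda\omega\ge2$. Under the chain, $\ee_2\cdot w_b$ is standard Gaussian and independent of $r_b$. So $\E\Theta\le e^{-\lambda^2\omega^2/2}\le\frac16$.

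Let $z'$ be the seed of all coordinates other than $r_0$. Write $\Theta(r,z')$ for the statistic of the output when $r_0$ ends at the value $r$ and the other blocks follow the exact ODE. This function is continuous and bounded by $1$.

\medskip\noindent\textbf{Step 1: every short interval contains a good starting point.}
We claim that for every closed interval $I$ of length $2e^{-n}$,
\begin{equation}\label{eq:max}
\E\max_{r\in I}\Theta(r,z')\ge\tfrac34 .
\end{equation}
We construct intervals $I_b=[x_b-\ell_b,x_b+\ell_b]$ that depend only on $F_1,\dots,F_b$ and satisfy $I_b\subset F_b(I_{b-1})$. Start from a deterministic $I_0\subset\lambda\omega I$ with $\ell_0=e^{-n}$. Put $\mu_b=|F_b'(x_{b-1})|$. By Taylor's formula, $F_b(I_{b-1})$ contains the interval with centre $F_b(x_{b-1})$ and radius
\[
\ell_b'=\tfrac12\mu_b\min\big\{\ell_{b-1},\ \mu_b/(C_1\Gamma)\big\}.
\]
If $\ell_b'<4$, let $I_b$ be this interval and call step $b$ a failure. If $\ell_b'\ge4$, let $I_b$ be a subinterval of radius $\frac12$ centred at a multiple of $2\pi$. In both cases, $\ell_b^{-1/8}\le(\ell_b')^{-1/8}+2$. Moreover,
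\[
(\ell_b')^{-1/8}\le(2/\mu_b)^{1/8}\,\ell_{b-1}^{-1/8}+(2C_1\Gamma)^{1/8}\mu_b^{-1/4}.
\]
The map $F_b$ is independent of $I_{b-1}$. So Proposition~\ref{prop:expand} and Jensen's inequality give
\[
\E(\ell_b')^{-1/8}\le C_\lambda\Gamma^{-1/8}\big(\E\ell_{b-1}^{-1/8}+1\big).
\]
Take $R$ so large that $C_\lambda\Gamma^{-1/8}\le10^{-3}$. Iterating, $\E(\ell_b')^{-1/8}\le10^{-3b}e^{n/8}+0.004$. This is at most $0.005$ for $b\ge1+n/50$. By Markov's inequality, such a step fails with probability at most $0.01$. Since $n\ge50$, the expected fraction of failures is at most $0.05$.

Taking preimages from $I_n$ back to $I_0$, we find $r\in I$ whose orbit has $\omega s_b\in I_b$ for all $b$. At each step that is not a failure, $\cos(\omega s_b)\ge\cos\frac12$. Since $0.95\cos\frac12-0.05>\frac34$, \eqref{eq:max} follows.

\medskip\noindent\textbf{Step 2: a small vector field moves the seed there.}
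Partition $\R$ into intervals $I$ of length $2e^{-n}$. Choose finitely many of them, and a large cube of values of $z'$, whose product contains the seed with probability above $0.99$. By uniform continuity, we can cut the cube into small cubes $Z$ and choose points $r_{I,Z}$ in the interior of $I$ such that
\[
\Theta(r_{I,Z},z')\ge\max_{r\in I}\Theta(r,z')-0.01\qquad\text{for all }z'\in Z.
\]
Choose closed boxes $I'\times Z'$ in the interior of $I\times Z$, with $r_{I,Z}\in I'$, whose union still has probability at least $0.99$. Let $\chi_{I,Z}$ be smooth cutoffs with values in $[0,1]$, supported in $I\times Z$ and equal to $1$ on $I'\times Z'$. For $\varsigma>0$, put
\[
\mathcal E(r,z')=4e^{-n}\sum_{I,Z}\chi_{I,Z}(r,z')\tanh\frac{r_{I,Z}-r}{\varsigma}.
\]
As $\varsigma\to0$, the time-one flow of $\dot r=\mathcal E(r,z')$ converges to $r_{I,Z}$ uniformly on $I'\times Z'$. The interval containing the seed of $r_0$ is independent of $z'$, so \eqref{eq:max} applies to it. Hence, for small $\varsigma$, applying this flow to the seed of $r_0$ gives $\E\Theta\ge\frac34-0.05\ge\frac23$.

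It remains to realize this flow by an error in the velocity. Let $x_*$ and $\tau_*$ be the state and the noise level of the coordinate $r_0$, and let $x'$ be the rest of the state. While $x_*$ moves, $x'$ stays at $z'$, and the exact ODE keeps $x_*/\varrho(\tau_*)$ constant, where $\varrho(s)^2=s^2+(1-s)^2$. Let $\beta\le4$ be a smooth probability density supported in $[\frac13,\frac23]$. Add
\[
-\beta(\tau_*)\,\varrho(\tau_*)\,\mathcal E\big(x_*/\varrho(\tau_*),x'\big)
\]
to the component $r_0$ of $v$. As $\tau_*$ decreases from $1$ to $0$, the ratio $x_*/\varrho(\tau_*)$ now follows the flow of $\mathcal E$ for one unit of time. The added term is smooth, compactly supported and at most $16e^{-n}$ in absolute value. \qed

\subsection{Proof of Theorem~\ref{thm:chain}}

Let $e^{-V_j}$ be the marginal density of the first $j$ blocks under $p$, with $V_0=0$. Then $\kappa^{-1}I\preceq\nabla^2V_j\preceq\kappa I$. The lower bound follows from Pr\'ekopa's theorem. The upper bound holds because $\nabla^2V_j$ is a conditional expectation of $\nabla^2_{\le j}V$ minus a conditional covariance. Differentiating under the integral also gives, for $a\le b$,
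\begin{equation}\label{eq:mart}
\nabla V_a(x)=\E_p\big[\nabla_{\le a}V_b(X^{\le b})\mid X^{\le a}=x\big].
\end{equation}
Define the Bregman divergences $B_j(y,x)=V_j(y)-V_j(x)-\nabla V_j(x)\cdot(y-x)$.

\begin{lemma}\label{lem:breg}
Let $x$ and $y$ be two values of the first $j-1$ blocks. Let $(X',Y')$ be a $\Wt$-optimal coupling of $p^j(\cdot\mid x)$ and $p^j(\cdot\mid y)$. Then $\E B_j\big((y,Y'),(x,X')\big)\le B_{j-1}(y,x)$.
\end{lemma}

\begin{proof}
Let $\operatorname{ent}$ denote differential entropy. We have $\E V_j(x,X')=V_{j-1}(x)+\operatorname{ent}(X')$, and likewise for $(y,Y')$. By \eqref{eq:mart}, the left side of the claim equals
\[
B_{j-1}(y,x)+\operatorname{ent}(Y')-\operatorname{ent}(X')-\E\big[\nabla_jV_j(x,X')\cdot(Y'-X')\big].
\]
We use the tangent inequality for the entropy along optimal transport \cite{McCann,CE}, \cite[Section~10.4]{AGS}. It states that if $X'$ has a density $\mu$ with finite Fisher information, $X'$ and $Y'$ have finite second moments, and their coupling is optimal, then
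\[
\operatorname{ent}(Y')-\operatorname{ent}(X')\le-\E[\nabla\log\mu(X')\cdot(Y'-X')].
\]
Here $-\nabla\log\mu=\nabla_jV_j(x,\cdot)$, so the claim follows.
\end{proof}

By appending independent standard Gaussian blocks to both laws, we may assume $n=2^\ell$. We prove by induction on $\ell$ that $\Wt(q,p)\le K_\ell\delta$, where $K_\ell=2\kappa^2(\ell+1)$. For $\ell=0$ we have $\Wt(q,p)=\delta$.

\medskip\noindent\textbf{The coupling.}
Build $X\sim p$ and $Y\sim q$ one block at a time. Given the past, draw
\[
X^j\sim p^j(\cdot\mid X^{<j}),\qquad\tilde Y^j\sim p^j(\cdot\mid Y^{<j}),\qquad Y^j\sim q^j(\cdot\mid Y^{<j}),
\]
with both $(X^j,\tilde Y^j)$ and $(\tilde Y^j,Y^j)$ optimally coupled. This is possible by the gluing lemma and measurable selection \cite[Chapter~1 and Corollary~5.22]{Vil}. Let $\mathcal F_j$ be generated by the first $j$ steps. By construction, $\sum_j\E\|Y^j-\tilde Y^j\|^2=\delta^2$.

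Put $\Delta_j=\nabla_jV_j(Y^{\le j})-\nabla_jV_j(X^{\le j})$. Since $B_j$ is convex in its first argument,
\[
B_j(Y^{\le j},X^{\le j})\le B_j\big((Y^{<j},\tilde Y^j),X^{\le j}\big)+\Delta_j\cdot(Y^j-\tilde Y^j).
\]
Take expectations, apply Lemma~\ref{lem:breg} and sum over $j$. With $\mathsf w=\|Y-X\|_{L_2}$, this gives
\begin{equation}\label{eq:energy}
\frac{\mathsf w^2}{2\kappa}\le\E B_n(Y,X)\le\delta\Big(\sum_j\E\|\Delta_j\|^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Bounding the $\Delta_j$.}
Given $\mathcal F_j$, the future of $X$ follows $p$. So \eqref{eq:mart} gives
\[
\Delta_j=\E\big[\nabla_jV(Y)-\nabla_jV(X)\mid\mathcal F_j\big]+\mathsf r_j,\qquad\mathsf r_j=\nabla_jV_j(Y^{\le j})-\E[\nabla_jV(Y)\mid\mathcal F_j].
\]
By Jensen's inequality, the second moments of the first terms sum to at most $\kappa^2\mathsf w^2$.

For a dyadic interval of indices $(a,b]$ with $a\ge1$, define
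\[
Z_{a,b}=\nabla V_a(Y^{\le a})-\E\big[\nabla_{\le a}V_b(Y^{\le b})\mid\mathcal F_a\big].
\]
By \eqref{eq:mart}, this is the difference of two integrals of the $\kappa$-Lipschitz map $\nabla_{\le a}V_b(Y^{\le a},\cdot)$. They are taken against the conditional laws of the blocks $(a,b]$ given $Y^{\le a}$, under $p$ and under $q$. The conditional law under $p$ satisfies Assumption~\ref{as:data} and has at most $n/2$ blocks. Applying the induction hypothesis to these two laws and averaging over $Y^{\le a}$, we get
\begin{equation}\label{eq:Z}
\E\|Z_{a,b}\|^2\le\kappa^2K_\ell^2\sum_{a<i\le b}\E\|Y^i-\tilde Y^i\|^2 .
\end{equation}

The interval $(j,n]$ is the disjoint union of those dyadic intervals $(a,b]$ whose left sibling contains $j$. There is at most one of each length $1,2,\dots,n/2$. By telescoping,
\[
\mathsf r_j=\sum_{(a,b]}\E\big[(Z_{a,b})^j\mid\mathcal F_j\big],
\]
where the sum is over these intervals and the superscript selects block $j$. Fix one length. Summed over $j$, the second moments of the terms of that length total at most $\sum\E\|Z_{a,b}\|^2$, with the sum over intervals of that length. These intervals are disjoint, so \eqref{eq:Z} bounds the total by $\kappa^2K_\ell^2\delta^2$. Minkowski's inequality over the $\ell$ lengths gives $(\sum_j\E\|\mathsf r_j\|^2)^{1/2}\le\ell\kappa K_\ell\delta$.

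Substituting in \eqref{eq:energy}, we obtain $\mathsf w^2\le2\kappa^2\delta(\mathsf w+\ell K_\ell\delta)$. If $\mathsf w>K_\ell\delta$, the right side is at most $2\kappa^2(\ell+1)\delta\mathsf w=K_\ell\delta\mathsf w<\mathsf w^2$, a contradiction. Hence $\Wt(q,p)\le\mathsf w\le K_\ell\delta$. \qed

\section{Additional Technical Proofs}

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{as:data}, $v$ is continuous on $\R^d\times[0,1]^d$ and $(1+\kappa)^2$-Lipschitz in $x$. For every schedule, the exact ODE transports the densities $p_{\tau(t)}$.
\end{lemma}

\begin{proof}
Given $x^\tau=x$, the vector $z-x_0$ has density proportional to $e^{-\Lambda(x,\cdot)}$, where
\[
\Lambda(x,b)=V(x-\tau\odot b)+\tfrac12\|x+(\mathbf 1-\tau)\odot b\|^2 .
\]
Continuity of its mean follows by dominated convergence. We have
\[
\nabla_b^2\Lambda\succeq\diag\big(\tau_i^2/\kappa+(1-\tau_i)^2\big)\succeq(1+\kappa)^{-1}I,
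\]
and $\nabla_b\Lambda$ is $(1+\kappa)$-Lipschitz in $x$. Run the Langevin diffusions for $\Lambda(x,\cdot)$ and $\Lambda(x',\cdot)$ from a common point with the same Brownian motion. They stay within $(1+\kappa)^2\|x-x'\|$ of each other, and hence so do the means of their invariant laws.

Finally, $t\mapsto x^{\tau(t)}$ has derivative $\dot\tau\odot(z-x_0)$. So $p_{\tau(t)}$ solves the continuity equation with the Lipschitz field $\dot\tau\odot v$. The unique solution of that equation is given by the flow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Start the exact solution $\bar u$ and the sampler $u$ from the same seed, and let $\mathsf E_t=(\hat v-v)(u_t,\tau(t))$. By Lemma~\ref{lem:lip}, Gr\"onwall's inequality and the Cauchy--Schwarz inequality,
\[
\|u_0-\bar u_0\|\le e^{(1+\kappa)^2\mathcal T}\int_0^T\|\dot\tau\odot\mathsf E_t\|\,\dd t\le e^{(1+\kappa)^2\mathcal T}\sqrt{\mathcal T}\Big(\sum_i\int_0^T\dot\tau_i\,\mathsf E_{t,i}^2\,\dd t\Big)^{1/2}.
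\]
Taking $L_2$ norms gives the general bound.

For a scalar schedule, let $\varrho_\kappa(\tau)^2=\kappa(1-\tau)^2+\tau^2$. The function $-\log p_\tau$ is $\varrho_\kappa^{-2}$-strongly convex; see \cite{GZ}. By \eqref{eq:score},
\[
\big(v(x,\tau)-v(x',\tau)\big)\cdot(x-x')\ge\frac{\tau\varrho_\kappa^{-2}-1}{1-\tau}\|x-x'\|^2=\frac{\varrho_\kappa'}{\varrho_\kappa}\|x-x'\|^2 .
\]
So, as $\tau$ decreases, $\|u-\bar u\|/\varrho_\kappa$ grows at rate at most $\|\mathsf E\|/\varrho_\kappa$. Since $\varrho_\kappa(0)/\min\varrho_\kappa=\sqrt{1+\kappa}$, we get $\|u_0-\bar u_0\|_{L_2}\le\sqrt{1+\kappa}\,M$.
\end{proof}

\section{Derivation of Results in Section~\ref{sec:examples}}

\begin{proof}[Proof of Corollary~\ref{cor:ou}]
Here $D_i(t)=e^{b_it}-1$. Fix $\lambda,R,m,\eta,A$ as in Appendix~\ref{app:main}. We first find a staircase. Take $t_m=1$, $t_\infty=\infty$, $\bar D_j=e^{b_j}-1$ for $j\ge1$, and $\bar D_0=(e^{b_0}-1)/\eta$. Then $N_j(t)\le e^{-b_j(1-t)}$ for $t\le1$ and $j\ge1$.

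Start from $b_1=1$. For $j<m$, choose $t_j<1$ with $t_j\ge t_{j-1}$ and $N_j(t_j)\ge1-\eta$, and then $b_{j+1}\ge b_j$ with $e^{-b_{j+1}(1-t_j)}\le\eta$. This gives (S1). For $t\ge1$ we have $\dot N_j/N_j\le2b_j$ and $N_0\ge\eta e^{b_0(t-1)}$. So (S2) holds when $b_0\ge4\eta^{-1/2}\sum_{j\ge1}b_j$.

Let $n=\lfloor(d-1)/(m+2)\rfloor$. Let $p_0$ be one chain of length $n$, padded with independent standard Gaussians. Number its blocks $l=1,2,\dots$ in sampling order, with the padding last. Give each staircase the rates just chosen and every other coordinate the rate $1$. Then multiply the rates in block $l$ by $\mathsf K^l$.

Parametrize the resulting schedule by $\sum_i\tau_i\in[0,d]$, so that it is $1$-Lipschitz. As $\mathsf K\to\infty$, it converges uniformly to the sequential schedule that traces the curves of the blocks one after another. Proposition~\ref{prop:steer} applies to this limit. It gives an estimate $\hat v(x,\tau)$ with $M_\infty\le16e^{-n}$ and $\E\Theta(u_0)\ge\frac23$.

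Use the same $p_0$ and $\hat v$ for finite $\mathsf K$. For a fixed seed, the solutions of \eqref{eq:sampler} are uniformly bounded and equicontinuous. The derivatives of the schedules converge weakly-$*$ in $L^\infty$, so every limit point solves the limiting ODE. By uniqueness, the outputs converge. Bounded convergence gives $\E\Theta(u_0)\ge\frac12$ for large $\mathsf K$, and hence $\Wt(\Law(u_0),p_0)\ge\sqrt n/(3L_\Theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Repeat the preceding proof with $\lambda$ so small that the right side of \eqref{eq:hess} is at most $1-\kappa^{-1}$. Let $\mathbf Q$ be the block-diagonal matrix that applies $Q$ to each staircase and fixes the other coordinates. Change variables by $\mathbf Q$. The potential now satisfies Assumption~\ref{as:data} with the given $\kappa$. The forward process has $F=\frac12\mathbf Q\diag(b)\mathbf Q^{-1}$ and $G=\mathbf Q\diag(b)^{1/2}$, and its probability flow ODE is the image of the previous one. Distances and score errors change by factors bounded by $\|\mathbf Q\|$ and $\|\mathbf Q^{-1}\|$, which depend only on $\kappa$. The claim follows from Remark~\ref{rem:loss}, after decreasing $c$.
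\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ar}]
(a) By causality, the seed of block $j$ is independent of the blocks already generated. Given those blocks, the sampler runs a scalar schedule for the conditional law $p^j$, which satisfies Assumption~\ref{as:data}. Apply the scalar case of Proposition~\ref{prop:base} to each block, square, average over the past, and sum. This gives $\delta\le\sqrt{1+\kappa}\,M$. Theorem~\ref{thm:chain} completes the proof.

(b) Condition on the first $j$ tokens, where $j$ is the shifted one. Let $Y(a)$ be the output for a deterministic shift $a$. It is Lipschitz in $a$ by Lemma~\ref{lem:lip}. Each later token is an increasing function of its seed, so using common seeds couples its conditional laws optimally. Iterating Lemma~\ref{lem:breg} gives
\[
\frac1{2\kappa}\E\|Y(a)-Y(a')\|^2\le\frac\kappa2|a-a'|^2 .
\]
By Fatou's lemma, $\|\partial_aY(a)\|_{L_2}\le\kappa$ for almost every $a$. Therefore
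\[
\Big\|\sup_{|a|\le\epsilon}\|Y(a)-Y(0)\|\Big\|_{L_2}\le\int_{-\epsilon}^{\epsilon}\|\partial_aY(a)\|_{L_2}\,\dd a\le2\kappa\epsilon .\qedhere
\]
\end{proof}

\end{document}
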